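# Tight p-values for Local Network Motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small pattern is a local motif of a network when some occurrence of one of its subpatterns extends in unexpectedly many ways. Birmelé's test for such motifs rests on a union bound, which can overestimate the $p$-value by a power of the size of the network. We replace it by a nonincreasing sequence of upper bounds. For patterns on $k$ vertices, the first is within a factor $5^{k-1}$ of the exact $p$-value, and the relative error of the following ones tends to zero. Both guarantees are uniform over patterns, thresholds, network sizes and random graph models with independent edges. In blockmodels with a fixed number of classes, each bound can be computed in polynomial time, without simulation.

## 1. Introduction

Since the work of Milo et al. (2002), networks are often described through their motifs, the small patterns which appear more often than a null model predicts. The occurrences of a pattern may gather around a few vertices, and a global count does not reveal this.

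Birmelé (2010) designed a test for that situation. One vertex is deleted from a pattern $\mathbf m$, and each occurrence of the remaining pattern $\mathbf m'$ is scored by its number of extensions. His main theorem bounds the probability that some score reaches $t$ by $\mathbb E N(\mathbf m')e^{-t}$, where $N(\mathbf m')$ counts the occurrences of $\mathbf m'$. This controls false positives. However, one unusual feature of the network may raise many scores at once, and the bound is then far too large. Birmelé discusses its tightness only asymptotically, in sparse models, and when the deleted vertex is adjacent to all the others.

Maxima of extension counts are better understood in the Erdős–Rényi model. Their concentration is studied by Spencer (1990) and Šileikis and Warnke (2019). Rodionov and Zhukovskii (2018) obtain a Gumbel limit for the largest number of common neighbours of $r$ vertices when $np^r\gg\log^3n$ and $p$ is not too close to $1$. Further limit laws are due to Isaev et al. (2021) and Vakhrushev and Zhukovskii (2023). These limit laws have additive errors, so they do not determine very small $p$-values, and they do not cover arbitrary inhomogeneous models.

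Another approach is to treat the $p$-value as the probability of a union of events. It can then be estimated by simulation (Karp, Luby and Madras, 1989). For events determined by $r$ out of $n$ independent variables, Latała and Zinn (2000) obtain estimates up to constants by recursively removing large sections. Theirs is the closest earlier work to ours. For independent fair bits, Gopalan, Meka and Reingold (2012) and Lovett, Wu and Zhang (2019) reduce such a union to boundedly many events, with a small additive error. Neither setting contains the present one. A score depends on a number of edges which grows with $n$, and the neighbourhoods of any two vertices share an edge variable.

The contribution of this paper is a bound which is never worse than Birmelé's and which determines the $p$-value up to any prescribed relative error, with no assumption on the pattern, the threshold or the edge probabilities. It is built in three steps:

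- Covering the high-scoring positions by events attached to their subsets. The best cover is within a factor $5^{k-1}$ of the $p$-value.
- Constructing an explicit cover whose union has almost the right probability.
- Correcting the overlaps in that cover by a sieve of bounded degree.

Section 2 gives the construction and the main theorem. Its tightness is the subject of Section 3, and Section 4 presents examples. The longer proofs are in the appendices.

## 2. Methods

### 2.1. Local motifs and the random graph model

Let $G$ be a random directed graph on a set $V$ of $n$ vertices. The *dyad* of a pair $\{u,v\}$ records the edges between $u$ and $v$. We only assume that the dyads and the loops are mutually independent. This includes undirected graphs, and the *blockmodel* in which the vertices have fixed classes in $\{1,\dots,Q\}$ and each edge from class $q$ to class $q'$ is present independently with probability $\Pi_{qq'}$. Graphs of probability zero are ignored.

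We recall the statistic of Birmelé (2010). Let $\mathbf m$ be a pattern on $k\ge2$ vertices, let $C$ be an orbit of its automorphism group, and let $\mathbf m'$ be obtained by deleting a vertex of $C$. Put $r=k-1$. If a position $U$ induces $\mathbf m'$, let $N_U$ be the number of vertices which complete it to an induced copy of $\mathbf m$, the new vertex lying in $C$. Let $\lambda_U$ be the conditional mean of $N_U$, and $\Delta_U=N_U/\lambda_U-1$. The score of $U$ is $g(\lambda_U,\Delta_U)$, where
$$g(\lambda,x)=\lambda\big((1+x)\log(1+x)-x\big)-\log h(\lambda,x).$$
Here $h(\lambda,x)=\min\big(1,\frac{\sqrt{x+1}}{\sqrt{2\pi\lambda}\,(x-1)}\big)$ for $x>1$, and $h=1$ otherwise. Positions which do not induce $\mathbf m'$, or have $N_U\le\lambda_U$, score zero.

Fix $t>0$. For a set $U$ of $r$ vertices, let $E_U$ be the event that a position with vertex set $U$ scores at least $t$. The exact $p$-value is
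$$P=\mathbb P(E),\qquad E=\bigcup_UE_U .$$
Theorem 2.2 of Birmelé (2010) and its proof give
$$P\le\sum_U\mathbb P(E_U)\le\mathbb EN(\mathbf m')\,e^{-t}.\tag{2.1}$$

For $S\subseteq V$, let $\mathcal F_S$ be generated by all the loops and by the dyads meeting $S$. Then $E_U\in\mathcal F_U$, and our tightness results use no other property of these events. They therefore also apply, for instance, to the largest number of common neighbours. From now on, $R,S,T$ denote sets of at most $r$ vertices, possibly empty.

### 2.2. Covers

A *cover* is a family of nonnegative random variables $y_S$, each $\mathcal F_S$-measurable, such that for every $U$,
$$\sum_{S\subseteq U}y_S\ge1\quad\text{on }E_U.$$
This adapts the fractional covers of Talagrand (2010). Any cover satisfies $\mathbf 1_E\le\sum_Sy_S$, so that $P$ is at most
$$\Psi_0=\min_{y\text{ cover}}\ \sum_S\mathbb E\,y_S.$$
The union bound corresponds to $y_U=\mathbf 1_{E_U}$, with zero on the smaller sets. Other covers can pay only once for a subset responsible for many high scores.

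### 2.3. Heavy sets

We next build an explicit cover, by a variant of the recursion of Latała and Zinn (2000). Fix an integer $\theta\ge1$. A set $U$ of size $r$ is *heavy* if $E_U$ occurs. Smaller sets are treated by decreasing size. For $S\subsetneq T$, let $B_{S,T}$ be the event that $T$ is heavy and that no set strictly between $S$ and $T$ is heavy. Then $S$ is *heavy* if
$$L_S:=\sum_{T\supsetneq S}\mathbb P(B_{S,T}\mid\mathcal F_S)\ \ge\ \theta^{\,r-|S|}.$$

Let $B_T\in\mathcal F_T$ be the event that $T$ is heavy and has no heavy proper subset, and put
$$Y=\sum_T\mathbf 1_{B_T}.$$
Every heavy set contains a minimal one. Hence the $\mathbf 1_{B_T}$ form a cover, and $E\subseteq\{Y\ge1\}$.

### 2.4. A global bound on the p-value

Several events $B_T$ may still occur together. We correct for this with a square, as in Selberg's sieve and in the work of Bazzi (2009) and Razborov (2009) on Boolean formulas.

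Let $\mathcal V_{\theta,\ell}$ be the space of polynomials of degree at most $\ell$, without constant term, in the variables $\mathbf 1_{B_T}$. For $\psi\in\mathcal V_{\theta,\ell}$, the variable $1+(1-\psi)^2(Y-1)$ vanishes when $Y=0$ and is at least $1$ otherwise. Thus $P$ is at most
$$\Sigma_{\theta,\ell}=\min_{\psi\in\mathcal V_{\theta,\ell}}\mathbb E\big[1+(1-\psi)^2(Y-1)\big],$$
which is the value of a weighted least squares problem. For $\ell\ge1$, set
$$\Psi_\ell=\min(\Psi_0,\Sigma_{1,\ell},\dots,\Sigma_{\ell,\ell}).$$

**Theorem 2.1.** *For each $k\ge2$ there is a sequence $\varepsilon_{k,\ell}$, tending to $0$ as $\ell\to\infty$, with the following property. For every pattern of size $k$, every subpattern, every $n$, every model as in Section 2.1 and every $t>0$:*

*(a) $\;P\le\cdots\le\Psi_2\le\Psi_1\le\Psi_0\le\mathbb EN(\mathbf m')e^{-t}$;*

*(b) $\;\Psi_0\le5^{k-1}P$;*

*(c) $\;\Psi_\ell\le(1+\varepsilon_{k,\ell})P$.*

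Part (a) follows from the construction and (2.1). Parts (b) and (c) are established in Section 3.

Consequently, evaluating $\Psi_\ell$ at the observed maximal score and rejecting when $\Psi_\ell\le\alpha$ gives a test of level at most $\alpha$. This test detects every motif whose exact $p$-value is at most $\alpha/(1+\varepsilon_{k,\ell})$.

### 2.5. Algorithmic issues

Whereas $P$ involves the whole graph, $\Psi_\ell$ involves only boundedly many neighbourhoods at a time. In a blockmodel, scoring at least $t$ amounts to reaching an integer number of extensions, which depends on the classes in the position. We take these integers as part of the input.

**Proposition 2.2.** *Fix $k$, $Q$ and $\ell\ge0$. In a blockmodel with $Q$ classes and rational $\Pi$, the number $\Psi_\ell$ can be computed exactly and deterministically in time polynomial in $n$ and in the bit length of $\Pi$.*

*Proof.* Define the *profile* of a $j$-tuple of distinct vertices as the following data:

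- their classes and the labelled graph they induce;
- the number of outside vertices of each type, a type being a class, a loop status and the $j$ dyads to the tuple.

For fixed $j$ there are $O(n^{2Q4^j})$ profiles. The expected number $\mathcal N(\pi)$ of tuples with profile $\pi$ is a number of tuples, times the probability of the labelled graph, times $Q$ multinomial probabilities. We keep the profiles with $\mathcal N(\pi)>0$ and write $|\pi|=j$.

The profile determines the tuple, the loops and the dyads meeting the tuple, up to a class-preserving permutation of $V$. Averaging a cover over these permutations gives a cover of the same cost in which $y_S$ is a function $y(\pi)$ of the profile, invariant under reordering. Thus $\Psi_0$ is the value of a linear program of polynomial size. Its objective is $\sum_\pi\mathcal N(\pi)y(\pi)/|\pi|!$, and it has one covering constraint for each profile of length $r$ on which $E_U$ holds.

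By the same symmetry, heaviness depends only on the profile. If $S$ has profile $\pi$, then
$$L_S=\sum_{\pi'}\frac{\mathcal N(\pi')}{\mathcal N(\pi)\,(|\pi'|-|\pi|)!},$$
where $\pi'$ ranges over the longer profiles which restrict to $\pi$ on their first $|\pi|$ vertices and satisfy $B_{S,T}$. So the heavy profiles can be listed by decreasing length.

Finally, the normal equations for $\Sigma_{\theta,\ell}$ have polynomially many unknowns. Their coefficients are signed sums of polynomially many probabilities $\mathbb P(B_{T_1}\cap\dots\cap B_{T_j})$ with $j\le2\ell+1$. Each of these is a sum over the profiles of $T_1\cup\dots\cup T_j$. ∎

## 3. Lower bound

We now bound $P$ from below in terms of the quantities of Section 2. The first statement is Theorem 2.1(b).

**Proposition 3.1.** *There is a cover with $\sum_S\mathbb E\,y_S\le5^rP$.*

The proof, in Appendix A, handles the shared dyads by expanding $\mathbf 1_E$ into orthogonal components indexed by graphs, and by examining the small vertex covers of those graphs.

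The next statement, proved in Appendix B, shows that passing to heavy sets loses little.

**Proposition 3.2.** *For every $\theta\ge1$,*
$$P\ge\big(1-r9^r\theta^{-1/2}\big)\,\mathbb P(Y\ge1)\qquad\text{and}\qquad\mathbb EY\le(6\theta)^r\,\mathbb P(Y\ge1).$$

In particular, the right order of magnitude can be obtained without any optimization:
$$P\le\mathbb EY\le2(6\theta)^rP\qquad\text{for }\theta=4r^2\,81^r.\tag{3.1}$$

The last statement, proved in Appendix C, shows that a sieve of bounded degree is enough.

**Proposition 3.3.** *For all $r$, $\theta$ and $\varepsilon>0$, there is $\ell=\ell(r,\theta,\varepsilon)$ such that some $\psi\in\mathcal V_{\theta,\ell}$ satisfies*
$$\mathbb E[(1-\psi)^2Y]\le\varepsilon\,\mathbb P(Y\ge1).$$

To deduce Theorem 2.1(c), let $0<\varepsilon<1$. Choose $\theta$ with $r9^r\theta^{-1/2}\le\varepsilon$, and let $\ell\ge\max(\theta,\ell(r,\theta,\varepsilon))$. With $\psi$ as in Proposition 3.3,
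$$\Psi_\ell\le\mathbb P(Y\ge1)+\mathbb E[(1-\psi)^2Y]\le(1+\varepsilon)\,\mathbb P(Y\ge1)\le\frac{1+\varepsilon}{1-\varepsilon}\,P.$$
These choices depend only on $k$ and $\varepsilon$, which proves the theorem.

The accuracy reached in a given model can be checked without knowing $\varepsilon_{k,\ell}$. Indeed, $2\psi-\psi^2\le\mathbf 1_{Y\ge1}$ for all $\psi\in\mathcal V_{\theta,\ell}$. With $\theta$ as above, this gives for every $\ell$
$$P\ge(1-\varepsilon)\max_{\psi\in\mathcal V_{\theta,\ell}}\mathbb E[2\psi-\psi^2].$$
The right side is computed as in Proposition 2.2. By Proposition 3.3, it is at least $(1-\varepsilon)^2P$ once $\ell\ge\ell(r,\theta,\varepsilon)$.

## 4. Illustration of the bounds

The models of this section have no loops.

### 4.1. A sparse homogeneous model

Let every directed edge have probability $p=n^{-2/3}$. Let $\mathbf m$ be the feed-forward loop $a\to b$, $a\to c$, $b\to c$, with $k-3$ further vertices pointing to $a$, and delete $c$. Then $\lambda_U\sim n^{-1/3}$. Choose $t$ so that scoring at least $t$ means having at least five extensions. We have
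$$\mathbb EN(\mathbf m')e^{-t}\ \ge\ \sum_U\mathbb P(E_U)\ \asymp\ n^{k-1}p^{k-2}\,n^{-5/3}=n^{(k-4)/3}.$$
On the other hand, the indicators that two vertices are adjacent and have at least five common out-neighbours form a cover. Hence
$$\Psi_0\le n^2p\,(np^2)^5=n^{-1/3}.$$
For $k\ge5$, the bound (2.1) tends to infinity while $\Psi_0$ tends to zero. Using exact tail probabilities at each position would not close this gap.

### 4.2. Patterns of size three

For $k=3$ and $\theta$ as in (3.1), the $p$-value is within an absolute constant of $\min(1,L_\emptyset)$ in every model, where
$$L_\emptyset=\sum_u\mathbb P(L_{\{u\}}\ge\theta)+\sum_{\{u,v\}}\mathbb P\big(E_{\{u,v\}},\ L_{\{u\}}<\theta,\ L_{\{v\}}<\theta\big).$$

Consider for instance the feed-forward loop with $c$ deleted. Take three classes of $s$ vertices, with only $\Pi_{12},\Pi_{13},\Pi_{23}$ nonzero. Only the edges from class 1 to class 2 can be extended. Let $K$ be the threshold on their number of extensions, and let $d_q(u)$ count the neighbours of $u$ in class $q$. For $u$ in class 1 and $v$ in class 2,
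$$L_{\{u\}}=d_2(u)\,\mathbb P\big(\mathrm{Bin}(d_3(u),\Pi_{23})\ge K\big),\qquad L_{\{v\}}=d_1(v)\,\mathbb P\big(\mathrm{Bin}(d_3(v),\Pi_{13})\ge K\big).$$
Heavy vertices are thus read off from the degrees.

The gain can be polynomial here too. Take $\Pi_{12}=\Pi_{23}=1/2$, $\Pi_{13}=s^{-3}$ and $K=1$. Then $\sum_U\mathbb P(E_U)\to1/4$, while covering by the vertices of class 1 with $d_3\ge1$ gives $\Psi_0\le1/s$.

## 5. Conclusion

The $p$-value of a local motif is determined, up to any fixed relative error, by the joint laws of boundedly many neighbourhoods. The resulting bounds control false negatives as well as false positives, for all patterns and at all network sizes.

Some limitations remain. Our proof gives no useful rate for $\varepsilon_{k,\ell}$. The running time in Proposition 2.2 is a polynomial of high degree, and we do not claim efficient computation when $Q$ grows with $n$. As in Birmelé (2010), the parameters of the model are treated as known.

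## References

- Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* 38.
- Birmelé, E. (2010). Detecting local network motifs. arXiv:1007.1410.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Erdős, P. and Tetali, P. (1990). Representations of integers as the sum of $k$ terms. *Random Structures Algorithms* 1.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Gopalan, P., Meka, R. and Reingold, O. (2012). DNF sparsification and a faster deterministic counting algorithm. arXiv:1205.3534.
- Isaev, M., Rodionov, I., Zhang, R.-R. and Zhukovskii, M. (2021). Extremal independence in discrete random systems. arXiv:2105.04917.
- Karp, R., Luby, M. and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10.
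- Latała, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.* 28.
- Lovett, S., Wu, K. and Zhang, J. (2019). Decision list compression by mild random restrictions. arXiv:1909.10658.
- Milo, R. et al. (2002). Network motifs: simple building blocks of complex networks. *Science* 298.
- Razborov, A. (2009). A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory* 1.
- Rodionov, I. and Zhukovskii, M. (2018). The distribution of the maximum number of common neighbors in the random graph. arXiv:1804.04430.
- Šileikis, M. and Warnke, L. (2019). Counting extensions revisited. arXiv:1911.03012.
- Spencer, J. (1990). Counting extensions. *J. Combin. Theory Ser. A* 55.
- Talagrand, M. (2010). Are many small sets explicitly small? *Proc. 42nd ACM STOC*.
- Vakhrushev, S. and Zhukovskii, M. (2023). Maximum number of symmetric extensions in the random graph. arXiv:2306.06243.

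## Appendix A. Tightness of covers

In all the appendices we condition on the loops, so that $\mathcal F_\emptyset$ is trivial. The propositions then follow by integration, because their inequalities are linear in the expectations, every $\mathcal F_S$ contains the loops, and the polynomial built in Appendix C does not depend on the law of the graph.

A *system of rank $r$* is a family of events $A_T\in\mathcal F_T$, $|T|\le r$. The set $T$ is *present* if $A_T$ occurs. Put
$$Z=\sum_T\mathbf 1_{A_T},\qquad\Lambda_S=\sum_{T\supseteq S}\mathbb P(A_T\mid\mathcal F_S).$$
The system is *$M$-sparse* if $\Lambda_S\le M$ for every $S$, including $S=\emptyset$. Given $\mathcal F_S$, the dyads inside $V\setminus S$ remain independent. The events $A_{S\cup T}$, $T\subseteq V\setminus S$, then form a system of rank $r-|S|$ on $V\setminus S$, which is $M$-sparse if the original one is.

For a function $f$ of the graph, let $f^S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\mathbb E[f\mid\mathcal F_R]$. This variable is $\mathcal F_S$-measurable, and Möbius inversion gives
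$$\mathbb E[f\mid\mathcal F_T]=\sum_{S\subseteq T}f^S.\tag{A.1}$$

**Lemma A.1.** $\displaystyle\sum_{|S|\le r}\mathbb E(f^S)^2\le(5/2)^r\,\mathbb Ef^2.$

*Proof.* Let $f=\sum_Ff_F$ be the Hoeffding decomposition with respect to the dyads (Efron and Stein, 1981). Here $F$ ranges over the sets of pairs, that is, over the simple graphs on $V$. The $f_F$ are orthogonal. Moreover $\mathbb E[f_F\mid\mathcal F_R]$ equals $f_F$ if $R$ meets every edge of $F$, and equals $0$ otherwise.

Write $x_S=\prod_{u\in S}x_u$. Let $\chi_F=\sum_{S\subseteq V}\mu_F(S)x_S$, the sum being over subsets of all sizes, be the multilinear polynomial on $\{0,1\}^V$ which indicates the vertex covers of $F$. Then $f^S=\sum_F\mu_F(S)f_F$. By orthogonality it suffices to prove, for every integer $j$, that
$$\beta_j(F):=\sum_{|S|\le j}\mu_F(S)^2\le\gamma^j,\qquad\gamma=5/2.$$

We use induction on the number of edges, with the usual branching for vertex covers. The claim is clear if $j<0$ or if $F$ has no edge.

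If $F$ is a matching containing the edge $uv$, then $\chi_F=(x_u+x_v-x_ux_v)\chi_{F-u-v}$. Hence
$$\beta_j(F)\le2\gamma^{j-1}+\gamma^{j-2}=0.96\,\gamma^j.$$

Otherwise some vertex $u$ has a neighbourhood $\Gamma$ with $|\Gamma|\ge2$, and
$$\chi_F=x_\Gamma\,\chi_{F-u-\Gamma}+x_u\big(\chi_{F-u}-x_\Gamma\,\chi_{F-u-\Gamma}\big).$$
The first term does not involve $x_u$. Applying the triangle inequality to the coefficients of the second, we get
$$\beta_j(F)\le\gamma^{j-2}+\big(\gamma^{(j-1)/2}+\gamma^{(j-3)/2}\big)^2=0.944\,\gamma^j.\qquad∎$$

*Proof of Proposition 3.1.* Take $f=\mathbf 1_E$ and $y_S=2^r(f^S)^2$. On $E_U$ we have $\mathbb E[f\mid\mathcal F_U]=1$. By (A.1) and the Cauchy–Schwarz inequality, $\sum_{S\subseteq U}y_S\ge1$ there. So $y$ is a cover, and its cost is at most $5^rP$ by Lemma A.1. ∎

**Lemma A.2.** *If a system of rank $r$ has $\Lambda_S\le M$ for all $S\ne\emptyset$, then $\operatorname{Var}Z\le5^rM\,\mathbb EZ$.*

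*Proof.* Let $f=Z-\mathbb EZ$, so that $f^\emptyset=0$. By (A.1),
$$\operatorname{Var}Z=\sum_T\mathbb E\big[\mathbf 1_{A_T}\mathbb E[f\mid\mathcal F_T]\big]=\sum_{S\ne\emptyset}\mathbb E[\Lambda_Sf^S].$$
The Cauchy–Schwarz inequality and Lemma A.1 give $\operatorname{Var}Z\le(5/2)^r\sum_{S\ne\emptyset}\mathbb E\Lambda_S^2$. The last sum is at most $M\sum_S\mathbb E\Lambda_S\le2^rM\,\mathbb EZ$. ∎

## Appendix B. Tightness of heavy sets

We use the following case of the inequality of Finner (1992). If events $D_1,\dots,D_m$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb P(\bigcap_iD_i)\le\prod_i\mathbb P(D_i)^{1/2}$.

The next proof follows the first present set under a random restriction, an idea taken from Lovett, Wu and Zhang (2019).

**Lemma B.1.** *Let $A$ be the union of a system of rank $r$. Let $D$ be an event such that $\mathbb P(D\mid\mathcal F_T)\le\eta$ on $A_T$, for every $T$. Then $\mathbb P(A\cap D)\le4^r\sqrt\eta\;\mathbb P(A)$.*

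*Proof.* Order the sets $T$ arbitrarily. Let $w_T$ be the conditional probability, given $\mathcal F_T$, that $T$ is the first present set. It vanishes outside $A_T$. Decomposing according to the first present set,
$$\mathbb P(A\cap D)\le\sum_T\mathbb E\min(w_T,\eta)\le\sqrt\eta\sum_T\mathbb E\sqrt{w_T}.$$

Independently of the graph, put each vertex independently and uniformly into one of four parts $V_1,\dots,V_4$. Let $D_{T,i}$ be the event that no present set preceding $T$ lies in $T\cup V_i$. Given the partition and $\mathcal F_T$, this event depends only on dyads meeting $V_i$, and each dyad meets at most two parts. For a fixed partition, Finner's inequality and the inequality of arithmetic and geometric means yield
$$\sqrt{w_T}\le\mathbf 1_{A_T}\prod_{i=1}^4\mathbb P(D_{T,i}\mid\mathcal F_T)^{1/4}\le\frac{\mathbf 1_{A_T}}4\sum_{i=1}^4\mathbb P(D_{T,i}\mid\mathcal F_T).$$
Now average over the graph and the partition. As $D_{T,1}$ does not depend on the parts containing the vertices of $T$,
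$$\mathbb E\sqrt{w_T}\le\mathbb P(A_T\cap D_{T,1})=4^{|T|}\,\mathbb P\big(A_T\cap D_{T,1}\cap\{T\subseteq V_1\}\big).$$
The last event says that $T$ is the first present subset of $V_1$. These events are disjoint and contained in $A$. Hence $\sum_T\mathbb E\sqrt{w_T}\le4^r\,\mathbb P(A)$. ∎

*Proof of Proposition 3.2.* Fix $R$. Take either $A_T=B_T$, or $A_T=B_{S,T}$ for a fixed $S\subsetneq R$. In both cases
$$\sum_{T\supseteq R}\mathbb P(A_T\mid\mathcal F_R)\le\theta^{\,r-|R|}.\tag{B.1}$$
Indeed, if $R$ is heavy, only $T=R$ can contribute. If $R$ is not heavy, that term vanishes, and $A_T\subseteq B_{R,T}$ for the others. The sum is then zero if $|R|=r$, and at most $L_R<\theta^{r-|R|}$ otherwise.

So the system $(B_T)$ is $\theta^r$-sparse. By Lemma A.2,
$$\mathbb EY^2\le(1+5^r)\theta^r\,\mathbb EY\le(6\theta)^r\,\mathbb EY.$$
Together with $(\mathbb EY)^2\le\mathbb P(Y\ge1)\,\mathbb EY^2$, this proves the second inequality.

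For the first, let $H_j$ be the event that some set of size at least $j$ is heavy. Then $H_r=E$ and $H_0=\{Y\ge1\}$. Fix $S$ of size $j<r$ and condition on $\mathcal F_S$. The variable $\sum_{T\supsetneq S}\mathbf 1_{B_{S,T}}$ has mean $L_S$ and vanishes outside $H_{j+1}$. By (B.1) and Lemma A.2, its variance is at most $5^r\theta^{r-j-1}L_S$. If $S$ is heavy, Chebyshev's inequality gives
$$\mathbb P(H_{j+1}^c\mid\mathcal F_S)\le5^r\theta^{r-j-1}/L_S\le5^r/\theta.$$
Apply Lemma B.1 to the events "$S$ is heavy", $|S|=j$, with $D=H_{j+1}^c$. Since $4\sqrt5<9$,
$$\mathbb P(H_j\setminus H_{j+1})\le9^r\theta^{-1/2}\,\mathbb P(Y\ge1).$$
Summing over $0\le j<r$ completes the proof. ∎

## Appendix C. Tightness of the sieve

### C.1. Disjoint present sets

Let $\nu$ be the largest number of distinct, pairwise disjoint present sets of a system. If events on disjoint sets were independent, the lemma of Erdős and Tetali (1990) would bound the tail of $\nu$. The following statement allows for the shared dyads.

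**Lemma C.1.** *There is $c_r>0$ such that every system of rank $r$ satisfies $\mathbb Ee^{c_r\nu}\le e^{\mathbb EZ/12}$.*

*Proof.* Let $\kappa=\log\cosh$, so that $\kappa\ge0$, $|\kappa'|\le1$ and $0\le\kappa''\le1$. Consider real vectors $z=(z_J)$ indexed by the sets $J$ of one or two vertices, and put $z[T]=\sum_{J\subseteq T}z_J$. For nonnegative weights $\omega=(\omega_T)$, define
$$\Theta(\omega)=\min_z\Big\{\sum_J\kappa(z_J)+\sum_T\omega_Te^{-z[T]}\Big\}.$$
The minimum exists because $\kappa$ tends to infinity at $\pm\infty$.

Let $\omega'$ be random nonnegative weights with mean $\omega$, equal to $\omega$ on the sets disjoint from a given pair $\{u,v\}$. We claim that
$$\mathbb Ee^{\Theta(\omega')/12}\le e^{\Theta(\omega)/12}.\tag{C.1}$$

Let $z$ be a minimizer for $\omega$. Let $m$ be the sum of $\omega_Te^{-z[T]}$ over the sets meeting $\{u,v\}$, and let $m'$ be the same sum for $\omega'$. Thus $\mathbb Em'=m$.

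Add $s$ to $z_{\{u\}}$ and $z_{\{v\}}$, and subtract $s$ from $z_{\{u,v\}}$. This adds exactly $s$ to $z[T]$ when $T$ meets $\{u,v\}$, and leaves the other $z[T]$ unchanged. Stationarity at $s=0$ gives
$$m=\kappa'(z_{\{u\}})+\kappa'(z_{\{v\}})-\kappa'(z_{\{u,v\}})\le3.$$

Put $\phi(s)=e^{-s}-1+s$. The remainder in the first-order expansion of $\kappa$, for a step $\pm s$, is at most
$$\min(s^2/2,\,2|s|)\le\frac{3s^2}{2+|s|}\le3\phi(s).$$
The last step uses $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$, and $\phi(s)\ge s^2/2$ for $s\le0$. Evaluating the objective for $\omega'$ at the shifted vector, we obtain for every real $s$
$$\Theta(\omega')-\Theta(\omega)\le sm+9\phi(s)+m'e^{-s}-m\le(m'-m)e^{-s}+12\phi(s).$$
Choose $s$ with $e^s=1+(m'-m)/12$, which is possible as $m\le3$. The right side then equals $12s$. Since $\mathbb Ee^s=1$, (C.1) follows.

Now reveal the dyads one at a time, and let $\omega_T$ be the current conditional probability of $A_T$. Revealing $\{u,v\}$ changes only the weights of the sets meeting that pair. By (C.1), $e^{\Theta(\omega)/12}$ is a supermartingale. Initially $\Theta(\omega)\le\mathbb EZ$, as one sees by taking $z=0$.

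At the end $\omega_T=\mathbf 1_{A_T}$. For any $T$, the quantity $\sum_{J\subseteq T}\kappa(z_J)+e^{-z[T]}$ has a positive minimum, which depends only on $|T|$. Let $12c_r$ be the least of these minima for $|T|\le r$. Disjoint present sets contribute distinct terms to the objective, so the final value of $\Theta$ is at least $12c_r\nu$. ∎

### C.2. Polynomial approximation

The variable $Z$ need not have exponential moments bounded uniformly in $n$. We therefore first discard the present sets which pass through a vertex of high degree. That operation is itself approximated by a polynomial, by induction on the rank.

For a system with $\mathbb EZ>0$, write
$$\|\xi\|_p=\big(\mathbb E[|\xi|^p;\,Z\ge1]\,/\,\mathbb EZ\big)^{1/p}.$$
These are the $L^p$ norms of a measure of mass at most $1$, so they are nondecreasing in $p$.

**Lemma C.2.** *Fix integers $r,a\ge0$ and real numbers $M,p\ge1$ and $\varepsilon>0$.*

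*(i) Every $M$-sparse system of rank $r$ satisfies $\mathbb EZ^p\le c(r,M,p)\,\mathbb EZ$.*

*(ii) For every $V$ there is a polynomial $\psi$ without constant term, of degree bounded in terms of $r,a,M,p,\varepsilon$ only, such that every $M$-sparse system of rank $r$ on $V$ satisfies*
$$\mathbb E\,\big|\psi\big((\mathbf 1_{A_T})_T\big)-\mathbf 1_{Z>a}\big|^p\le\varepsilon^p\,\mathbb EZ.$$

*Proof.* Both inequalities are trivial when $\mathbb EZ=0$. For $r=0$ we have $Z\in\{0,1\}$, and we take $\psi=Z$ if $a=0$ and $\psi=0$ otherwise. Let $r\ge1$, and assume the lemma in rank $r-1$ for all values of the other parameters.

As $\mathbb EZ\le M$, Lemma C.1 gives
$$\|e^{c_r\nu}\|_1\le\frac{e^{\mathbb EZ/12}-1+\mathbb P(Z\ge1)}{\mathbb EZ}\le e^{M/12}+1.\tag{C.2}$$
Let $W_u$ be the number of present sets containing $u$. Given $\mathcal F_{\{u\}}$, it counts the present sets of an $M$-sparse system of rank $r-1$. Also $\sum_u\mathbb EW_u\le r\,\mathbb EZ$. Every nonempty present set meets a member of a maximum disjoint family, so
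$$Z\le\nu\,\big(1+r\max_uW_u\big).\tag{C.3}$$
By induction, $\|\max_uW_u\|_{2p}^{2p}\le r\,c(r-1,M,2p)$. Part (i) follows from (C.2), (C.3) and the Cauchy–Schwarz inequality.

We prove (ii) in three steps, each contributing an error of at most $\varepsilon/3$ in the norm $\|\cdot\|_p$.

*Step 1: discarding high degrees.* Choose an integer $b\ge(3/\varepsilon)^p$. Put $I_u=\mathbf 1_{W_u>b}$ and
$$Z^*=\sum_T\mathbf 1_{A_T}\prod_{u\in T}(1-I_u).$$
We have $Z^*=Z$ unless $Z>b$. By Markov's inequality, $\|\mathbf 1_{Z>a}-\mathbf 1_{Z^*>a}\|_p\le\varepsilon/3$. Applying (C.3) to the retained sets gives $Z^*\le(1+rb)\nu$.

*Step 2: a polynomial in $Z^*$.* Put $\sigma=c_r/(p(1+rb))$. The sequences $(j^ie^{-\sigma j})_{j\ge0}$, $i\ge0$, span a dense subspace of the sequences tending to zero, for the supremum norm. Indeed, if a summable sequence $(\alpha_j)$ annihilates them, all derivatives of the analytic function $\sum_j\alpha_je^{-\zeta j}$ vanish at $\zeta=\sigma$, and so $\alpha=0$.

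Hence, for any $\eta>0$, some polynomial $q$ satisfies
$$q(0)=0,\qquad|q(j)-\mathbf 1_{j>a}|\le\eta e^{\sigma j}\quad(j=0,1,\dots).$$
To obtain $q(0)=0$, approximate within $\eta/2$ and subtract the constant term. Take $\eta=\varepsilon/(3(e^{M/12}+1))$. Then (C.2) gives $\|q(Z^*)-\mathbf 1_{Z^*>a}\|_p\le\varepsilon/3$. Let $d\ge1$ bound the degree of $q$.

*Step 3: replacing the indicators $I_u$.* Put $p'=3prd$ and let $0<\varepsilon'\le1$. Apply (ii) in rank $r-1$, with $(b,M,p',\varepsilon')$ in place of $(a,M,p,\varepsilon)$, conditionally on $\mathcal F_{\{u\}}$. It provides a polynomial $\psi_u$ in the $\mathbf 1_{A_T}$, $T\ni u$, such that $\mathbb E|\psi_u-I_u|^{p'}\le(\varepsilon')^{p'}\,\mathbb EW_u$. Thus $\delta=\max_u|\psi_u-I_u|$ satisfies $\|\delta\|_{p'}\le r\varepsilon'$. Define
$$\widetilde Z=\sum_T\mathbf 1_{A_T}\prod_{u\in T}(1-\psi_u),\qquad\psi=q(\widetilde Z).$$
Both $|\widetilde Z|$ and $Z^*$ are at most $Z(1+\delta)^r$, and $|\widetilde Z-Z^*|\le rZ\delta(1+\delta)^{r-1}$. On $\{Z\ge1\}$, the mean value theorem gives
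$$|\psi-q(Z^*)|\le c'\,\delta\,(1+\delta)^{rd}Z^d,$$
where $c'$ depends only on $q$ and $r$. By Hölder's inequality,
$$\|\psi-q(Z^*)\|_p\le c'\,\|\delta\|_{3p}\,\|1+\delta\|_{p'}^{rd}\,\|Z\|_{3pd}^d\le c'r\varepsilon'(1+r)^{rd}\,\|Z\|_{3pd}^d.$$
By (i), this is at most $\varepsilon/3$ for a suitable $\varepsilon'$ depending only on $r,a,M,p,\varepsilon$.

The polynomial $\psi$ has no constant term, and its degree is at most $d(1+r\max_u\deg\psi_u)$. None of our choices depends on the system or on the law of the dyads. Since $\psi$ and $\mathbf 1_{Z>a}$ both vanish on $\{Z=0\}$, the three steps prove (ii). ∎

*Proof of Proposition 3.3.* By (B.1), the system $(B_T)$ is $\theta^r$-sparse. Apply Lemma C.2(ii) with $a=0$, $p=4$ and accuracy $\varepsilon_1$. The resulting $\psi$ lies in $\mathcal V_{\theta,\ell}$ for some $\ell$ depending only on $r,\theta,\varepsilon_1$. By the Cauchy–Schwarz inequality, Lemma C.2(i) and Proposition 3.2,
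$$\mathbb E[(1-\psi)^2Y]\le\big(\mathbb E|\psi-\mathbf 1_{Y\ge1}|^4\big)^{1/2}\big(\mathbb EY^2\big)^{1/2}\le\varepsilon_1^2\,c(r,\theta^r,2)^{1/2}\,(6\theta)^r\,\mathbb P(Y\ge1).$$
It remains to take $\varepsilon_1$ small enough in terms of $r$, $\theta$ and $\varepsilon$. ∎
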